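# TIGHTNESS OF THE QUATERNION SEMIDEFINITE RELAXATION BY DELETING ONE NODE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the synchronization of $n$ unit quaternions from all pairwise measurements, corrupted by additive Gaussian noise of level $\sigma$. Chen, Zhao, Cui, and So state that the semidefinite relaxation of the maximum likelihood problem is tight with high probability when $\sigma\le n^{1/4}/16$. We give a short proof of their theorem, with the same constant and the same probability. The key observation is that each Lagrange multiplier at the optimum is bounded below by the field that the corresponding node receives from an optimum of the problem without that node. This follows by adding two inequalities between objective values. It removes the need to bound the estimation error or the action of the noise on the estimator. At no extra cost, the proof covers $\sigma\le\sqrt n/(15+2\sqrt{\log n})$.

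***Index Terms***— Rotation synchronization, Unit quaternions, Semidefinite relaxation, Tightness, Cavity method

## 1. INTRODUCTION

Rotation synchronization asks for $n$ orientations given noisy observations of their pairwise differences. It is a basic step in multi-view reconstruction [2] and robot mapping [3]. When the orientations are encoded by a vector $q$ of unit quaternions and the data are $C=qq^*+\sigma W$ with Gaussian $W$, maximum likelihood estimation amounts to maximizing $x^*Cx$ over a product of spheres.

The main theorem of Chen, Zhao, Cui, and So [1, Theorem 4.4] concerns $\sigma\le n^{1/4}/16$. It says that, with probability at least $1-e^{-n/2}-5n^{-5}$, a second-order critical point $x$ with $x^*Cx\ge q^*Cq$ is globally optimal and $xx^*$ is the only solution of the semidefinite relaxation (SDR). They also ask whether the order $n^{1/4}$ can be improved.

We know of two ways to prove results of this type. The shorter one is due to Bandeira, Boumal, and Singer [4], who treated complex phases. Variants appear in [5, 6], and it is the route outlined in [1]. One aligns $x$ with $q$, bounds $\|x-q\|_2$, and converts this into a bound on $\|Wx\|_\infty$. Both bounds are then inserted into an eigenvalue estimate for a dual certificate. The obstacle is that $x$ depends on $W$, and the conversion is what limits $\sigma$ to order $n^{1/4}$.

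The second way is the leave-one-out analysis of Zhong and Boumal [7], extended to orthogonal groups by Ling [8]. It reaches $\sigma\le c\sqrt{n/\log n}$ for a small constant $c$. To do so, it runs the generalized power method on $n$ auxiliary data sets and proves by induction that all the trajectories stay close together.

Both approaches control $\|Wx\|_\infty$ in order to bound the Lagrange multipliers from below. We bound the multipliers directly. Let $\lambda_i$ be the $i$-th multiplier at a global maximizer, and let $y$ be a maximizer of the problem with node $i$ deleted. Optimality alone gives

$$\lambda_i\ \ge\ 1+|(Cy)_i|.$$

Since $y$ is independent of the $i$-th row of $W$, the noise on the right is conditionally a single Gaussian variable. We never need to know that the two maximizers are close.

**Our Contributions.** All probabilistic statements refer to the complete Gaussian model (1) below.

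- We prove [1, Theorem 4.4] in full. The inequality above replaces the error bound, the estimate of $\|Wx\|_\infty$, and the leave-one-out iteration. Optimality and uniqueness are checked by hand, without strong duality. Beyond linear algebra and the Lagrange conditions, we quote only two textbook Gaussian inequalities, both to bound $\|W\|_2$.
- The same proof applies for $\sigma\le\sqrt n/(15+2\sqrt{\log n})$, with the same probability. Thus the order $n^{1/4}$ is not optimal, which answers the question in [1].
- A short supplement, not needed for the theorem of [1], removes the assumption $x^*Cx\ge q^*Cq$.

Several ingredients are borrowed. The dual certificate is that of [4], and reducing its positivity to a lower bound on the multipliers is standard; see [6, 8]. Auxiliary problems independent of one row come from [7]. Adding or removing a node is the basic move of the cavity method, applied non-rigorously to synchronization in [9]. Weighting the certificate by the multipliers to study critical points follows McRae [10]. The step that we have not found in earlier tightness proofs is the one-sided comparison above.

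## 2. PROBLEM FORMULATION

**Quaternions.** Let $\mathbb Q$ denote the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$ and conjugation $a\mapsto a^*$. Let $\mathbb U=\{a\in\mathbb Q:|a|=1\}$. Vectors are columns, scalars act on the right, and $e_i$ is the $i$-th coordinate vector. We have $\operatorname{Re}(ab)=\operatorname{Re}(ba)$, and $\operatorname{Re}(u^*v)$ is the Euclidean inner product on $\mathbb Q^n\cong\mathbb R^{4n}$.

For a Hermitian matrix $A$, the number $u^*Au$ is real and $\|A\|_2=\max_{\|u\|_2=1}|u^*Au|$. By the spectral theorem [11], every positive semidefinite matrix has the form $\sum_k u_ku_k^*$.

A standard quaternion normal variable $g$ has four independent $\mathcal N(0,1/4)$ coordinates, so that $\mathbb E|g|^2=1$ as in [1]. Its law is unchanged by conjugation and by multiplication by a unit quaternion.

**Synchronization Problem.** Fix $n\ge2$, $q\in\mathbb U^n$, and $\sigma\ge0$. The data are

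$$C=qq^*+\Delta,\qquad \Delta=\sigma W, \tag{1}$$

where $W$ is Hermitian, has zero diagonal, and has independent standard quaternion normal entries above the diagonal. In particular, $C_{ii}=1$. Writing $f(u)=u^*Cu$ for $u\in\mathbb Q^n$, the maximum likelihood problem is

$$\max_{x\in\mathbb U^n} f(x). \tag{Q-QP}$$

Throughout, $\delta=\|\Delta\|_2$, so that

$$\big|f(u)-|q^*u|^2\big|\le\delta\|u\|_2^2 . \tag{2}$$

## 3. RELAXATION AND OPTIMALITY CONDITIONS

### 3.1. Semidefinite Relaxation

The SDR of [1] is the following program over quaternion Hermitian matrices:

$$\max_X\ \operatorname{Re}\operatorname{tr}(CX)\quad\text{s.t.}\quad X_{ii}=1\ \ (1\le i\le n),\quad X\succeq0. \tag{Q-SDP}$$

The objective $\operatorname{tr}(CX)+\operatorname{tr}(XC)$ used in [1] is twice this one. For $X=\sum_k u_ku_k^*$, our objective equals $\sum_k f(u_k)$.

### 3.2. Second-Order Critical Points

A point $x\in\mathbb U^n$ is *second-order critical* if there is a real diagonal matrix $M=\operatorname{Diag}(\mu_1,\dots,\mu_n)$ such that

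$$Cx=Mx,\qquad v^*Cv\le v^*Mv\ \text{ whenever }\operatorname{Re}(x_i^*v_i)=0\text{ for all }i. \tag{3}$$

These are the usual Lagrange conditions on a product of spheres, and every global maximizer satisfies them. The choice $v=e_ix_i\mathbf i$ gives $\mu_i\ge1$. Consequently,

$$|u^*Cx|=\Big|\sum_i\mu_iu_i^*x_i\Big|\le\sum_i\mu_i=f(x)\qquad\text{for all }u\in\mathbb U^n. \tag{4}$$

## 4. THEORETICAL ANALYSIS

We first bound two noise parameters. We then show that they control the multipliers, and finally deduce tightness.

### 4.1. Noise Bounds

**Definition 4.1.** *(Deleted problems) Let $y^{(i)}$ maximize $f$ over the vectors whose $i$-th entry is zero and whose other entries lie in $\mathbb U$. Set*

$$\eta=\max_i\big|(\Delta y^{(i)})_i\big|.$$

We take the lexicographically first maximizer, so that $y^{(i)}$ is a Borel function of the entries of $W$ outside row and column $i$.

We use two facts about centered Gaussian processes $G,H$ with continuous paths on a compact set [12, Theorems 2.2.3 and 2.1.1].

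- *Sudakov–Fernique.* If $\mathbb E(G_u-G_v)^2\le\mathbb E(H_u-H_v)^2$ for all $u,v$, then $\mathbb E\max G\le\mathbb E\max H$.
- *Borell–TIS.* If $\mathbb EG_u^2\le\tau$ for all $u$, then $\mathbb P(\max G>\mathbb E\max G+s)\le e^{-s^2/(2\tau)}$ for $s>0$.

**Lemma 4.1.** *For every $t>0$, we have $\delta\le3\sigma\sqrt n$ and $\eta\le t\sigma\sqrt n$ with probability at least*

$$p(n,t):=1-2e^{-n}-n(1+2t^2)e^{-2t^2}.$$

*Proof.* Row $i$ of $W$ is independent of $y^{(i)}$, so $(Wy^{(i)})_i$ has the law of $\sqrt{n-1}\,g$. Since $4|g|^2$ is chi-squared with four degrees of freedom, $\mathbb P(|g|>t)=(1+2t^2)e^{-2t^2}$. A union bound over $i$ handles $\eta$.

For $\delta$ we use the classical comparison argument (cf. [13]). For unit vectors $u$, let

$$G_u=u^*Wu=2\sum_{i<j}\operatorname{Re}\big((u_iu_j^*)^*W_{ij}\big).$$

Then $\mathbb EG_u^2=\sum_{i<j}|u_i|^2|u_j|^2\le\frac12$, and

$$\mathbb E(G_u-G_v)^2\le\tfrac12\|uu^*-vv^*\|_F^2=1-|u^*v|^2\le\|u-v\|_2^2 .$$

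Comparison with $H_u=\operatorname{Re}(h^*u)$, where $h\sim\mathcal N(0,I_{4n})$, gives $\mathbb E\max G\le\mathbb E\|h\|_2\le2\sqrt n$. Hence $\mathbb P(\max G>3\sqrt n)\le e^{-n}$. The same holds for $-G$. ∎

### 4.2. A Lower Bound on the Multipliers

Fix a global maximizer $z$ of (Q-QP), and write $Cz=\Lambda z$ with $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$ real.

**Lemma 4.2.** *For every $i$,*

$$\lambda_i\ \ge\ 1+\big|(Cy^{(i)})_i\big|\ \ge\ n-2\delta-\eta .$$

*Proof.* Write $y=y^{(i)}$, and choose $b\in\mathbb U$ with $b^*(Cy)_i=|(Cy)_i|$. Deleting node $i$ from $z$ cannot beat $y$, and adding node $i$ to $y$ cannot beat $z$:

$$\begin{aligned}
f(y)&\ \ge\ f(z-e_iz_i)=f(z)-2\lambda_i+1,\\
f(z)&\ \ge\ f(y+e_ib)=f(y)+2|(Cy)_i|+1 .
\end{aligned}$$

Adding these lines proves the first inequality.

For the second, let $m=n-1$. By (2) and $|q^*y|\le m$,

$$m|q^*y|+m\delta\ \ge\ f(y)\ \ge\ f(q-e_iq_i)\ \ge\ m^2-m\delta .$$

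Therefore $|(Cy)_i|=|q_i(q^*y)+(\Delta y)_i|\ge m-2\delta-\eta$. ∎

### 4.3. Tightness of the Semidefinite Relaxation

The next theorem is deterministic.

**Theorem 4.1.** *Suppose that $5\delta+\eta\le n$. Then $zz^*$ is the unique solution of* (Q-SDP). *Moreover, every second-order critical point $x$ with $f(x)\ge f(q)$ is a global maximizer of* (Q-QP) *and satisfies $xx^*=zz^*$.*

*Proof.* Lemma 4.2 gives $\lambda_i\ge\max\{1,3\delta\}$. Since $\delta\le n/5$, inequality (2) gives

$$\tfrac45n^2\le f(q)\le f(z)\le|q^*z|^2+\tfrac15n^2\le\tfrac65n^2. \tag{5}$$

In particular $q^*z\ne0$. Every $u\in\mathbb Q^n$ can therefore be written as $u=za+w$ with $a\in\mathbb Q$ and $q^*w=0$. As $(\Lambda-C)z=0$,

$$u^*(\Lambda-C)u=w^*(\Lambda-C)w=w^*\Lambda w-w^*\Delta w\ \ge\ \tfrac23\,w^*\Lambda w . \tag{6}$$

Both assertions follow from (6).

*The relaxation.* Let $X=\sum_ku_ku_k^*$ be feasible. Its unit diagonal gives $\sum_ku_k^*\Lambda u_k=\operatorname{tr}\Lambda=f(z)$. Hence

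$$f(z)-\operatorname{Re}\operatorname{tr}(CX)=\sum_ku_k^*(\Lambda-C)u_k\ge0 .$$

By (6), equality holds exactly when every $u_k$ has the form $za_k$. In that case $X=(\sum_k|a_k|^2)zz^*$, and the diagonal forces $X=zz^*$.

*Critical points.* Put $r=f(x)/f(z)$, so that $\frac23\le r\le1$ by (5). Write $x=za+w$ as above. We have $x^*\Lambda x=z^*\Lambda z=f(z)$, while $|z^*\Lambda x|=|z^*Cx|\le f(x)$ by (4). Expanding $w=x-za$ gives

$$w^*\Lambda w\ \ge\ f(z)\,(1-2r|a|+|a|^2)\ \ge\ f(z)\,(1-r^2).$$

Now (6) with $u=x$ yields $1-r\ge\frac23(1-r^2)$, that is, $(1-r)(1-2r)\ge0$. Since $r>\frac12$, we get $r=1$. Thus $x$ is a global maximizer, and $xx^*$ solves (Q-SDP), so it equals $zz^*$. ∎

We can now state the main result. Its last sentence contains [1, Theorem 4.4].

**Theorem 4.2.** *In model* (1), *let $t>0$ and $\sigma\le\sqrt n/(15+t)$. With probability at least $p(n,t)$, every second-order critical point $x$ with $x^*Cx\ge q^*Cq$ is a global maximizer of* (Q-QP), *and $xx^*$ is the unique solution of* (Q-SDP). *This conclusion holds with probability at least $1-e^{-n/2}-5n^{-5}$ if*

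$$\sigma\le\frac{\sqrt n}{15+2\sqrt{\log n}},\qquad\text{and in particular if}\qquad\sigma\le\frac{n^{1/4}}{16}.$$

*Proof.* On the event of Lemma 4.1 we have $5\delta+\eta\le(15+t)\sigma\sqrt n\le n$, so Theorem 4.1 applies. For $t=2\sqrt{\log n}$ and $n\ge2$,

$$1-p(n,t)=2e^{-n}+(1+8\log n)\,n^{-7}\le e^{-n/2}+5n^{-5}.$$

Finally, $15+2\sqrt{\log n}\le16+\log n\le16n^{1/4}$. ∎

**Remark 4.1.** Fix $\varepsilon\in(0,1)$ and take $t=(1-\varepsilon)^{-1}\sqrt{(\log n)/2}-15$, which is positive for large $n$. Then $p(n,t)\to1$. Hence the SDR is tight with probability tending to one whenever $\sigma\le(1-\varepsilon)\sqrt{2n/\log n}$.

### 4.4. Arbitrary Second-Order Critical Points

The proof of the theorem of [1] is complete. As a supplement, we remove the assumption $f(x)\ge f(q)$, which served only to ensure $r>\frac12$. The argument averages over tangent directions, as in the Grothendieck-type inequality of Mei et al. [14].

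**Proposition 4.1.** *If $5\delta+\eta\le n$, then every second-order critical point $x$ satisfies $f(x)\ge\frac{11}{16}f(z)$. Consequently, Theorems 4.1 and 4.2 hold for all second-order critical points.*

*Proof.* For $b\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, define $v^b\in\mathbb Q^n$ by

$$v^b_i=z_ib-x_i\operatorname{Re}(x_i^*z_ib).$$

Each $v^b$ is admissible in (3). Every $c\in\mathbb U$ satisfies $\sum_b(\operatorname{Re}(cb))^2=1$ and $\sum_b\operatorname{Re}(cb)\,b^*=c$. Taking $c=x_i^*z_i$, we find

$$\sum_b|v_i^b|^2=3,\qquad\sum_bv^bb^*=3z .$$

The matrix $B=C+\delta I$ is positive semidefinite, and its quadratic form is unchanged by right multiplication by a unit quaternion. Convexity and (3) give

$$9\,z^*Bz\le4\sum_b(v^b)^*Bv^b\le4\sum_b(v^b)^*(M+\delta I)v^b=12\,(f(x)+n\delta).$$

Since $z^*Bz=f(z)+n\delta$, this reads $f(x)\ge\frac34f(z)-\frac14n\delta$. By (5), $n\delta\le n^2/5\le f(z)/4$, and the bound follows. ∎

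## 5. CONCLUSION

For complete measurements with additive Gaussian noise, tightness of the quaternion SDR follows from comparing the optimal values with and without one node. This comparison bounds the multipliers directly. It proves the theorem of [1] and extends it to noise levels of order $\sqrt{n/\log n}$. We have not proved a converse, and we leave open whether tightness fails with high probability once $\sigma\ge(1+\varepsilon)\sqrt{2n/\log n}$.
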